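# Learning Easy Circuit Expressions from Easy Words

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar, Buhrman, and Hermo proved that circuit expressions of logarithmic polynomial-time Kolmogorov complexity are polynomial-time learnable from membership queries exactly when all NE-predicates are E-solvable. We give a short, direct proof. The learner asks about every Kolmogorov-easy word and outputs the first easy expression that fits the answers. Both its correctness and the converse implication come from one observation: the input of a linear exponential time computation is a seed for its output. As a consequence, this one algorithm succeeds whenever any learner does. Moreover, learnability for one fixed bound on the Kolmogorov complexity implies it for all logarithmic bounds.

## 1 Introduction

A class of polynomially many concepts can always be identified with polynomially many membership queries. The computational problem is to decide which words to ask about. Balcázar, Buhrman, and Hermo [5] studied this problem for the circuit expressions of Watanabe and Gavaldà [12], restricted to those that can be printed in polynomial time from a logarithmically long seed. Their main result [5, Theorem 18] is that learnability of this class is equivalent to hypothesis $Q$ of Allender and Watanabe [2]. This hypothesis says that accepting computations of NE machines can be found in deterministic time $2^{O(n)}$.

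To obtain a learner from $Q$, the proof in [5] adapts an algorithm designed for an NP oracle. For every pair of advice words it computes a distinguishing word, by calling the search procedure supplied by $Q$. It then discards the refuted advice words, and turns a survivor into an expression through a characterization of the class Full-P/log. The authors point out that seeds can replace advice words. In either form, their learner solves one search problem for each pair of candidates.

We show that the learner need not solve any of these problems. Under $Q$, *two easy expressions that differ must differ on an easy word*, so it is enough to ask about all easy words. The loop over pairs, the calls to the search procedure, and the detour through advice classes all disappear. Hypothesis $Q$ is used only in the analysis, for a single pair of expressions. The price is a running time of possibly higher polynomial degree.

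The simplification lies mainly in that direction. For the converse we keep the idea of [5] that a learner cannot tell a concept from the empty set without a positive answer. We run the learner on the empty set alone, represented by one constant circuit, and get the required Kolmogorov bound from the same observation as before.

Several ingredients have earlier sources. The machine that guesses a distinguishing word is from [5]. Searching among easy words goes back to Levin [9], and the connection between $Q$ and easy witnesses is due to Allender and Watanabe [2] and Allender [1]. Li and Vitányi [10] used simple examples in PAC learning. Learning by consistency with a test set is standard [6, Section 2.3], as is answering all queries of a deterministic learner negatively [7, Section 7.1]. Our contribution is to take the easy words as the test set in this theorem.

Section 2 fixes the definitions, Section 3 proves the theorem, and Section 4 draws two consequences. No result of [5] is assumed. Besides a universal machine, the only tool we take from the literature is the textbook simulation of machines by circuits, which [5] also uses.

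## 2 Preliminaries

Words are binary, numbers are written in binary, and logarithms are in base 2. We use the usual pairing function, with $|\langle x,y\rangle|=2|x|+2+|y|$, extended to tuples by nesting. Two languages *agree up to $n$* if they contain the same words of length at most $n$.

**Uniform computation and Kolmogorov complexity**

An NE machine is a nondeterministic Turing machine that runs in time $2^{O(|x|)}$ on input $x$. Hypothesis $Q$ states that for each NE machine some function, computable in deterministic time $2^{O(|x|)}$, maps every accepted input $x$ to an accepting computation on $x$.

Fix a universal machine $U$ with polynomial overhead. That is, there is an integer $a\ge1$ such that every deterministic machine has a program $p$ with this property: if the machine maps $x$ to $y$ in $t$ steps, then $U$ maps $\langle p,x\rangle$ to $y$ in $O((|x|+t)^a)$ steps. Inputs of $U$ are called *seeds*.

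**Definition 1** For $k\ge0$, $S_k$ is the set of words that $U$ outputs within $2^k$ steps from a seed of length at most $k$.

These sets grow with $k$, and $S_k$ can be listed in time $2^{O(k)}$ by trying all seeds. Both directions of the theorem use the following observation.

**Proposition 2** If $f$ is computable in time $2^{O(|x|)}$, then there is an integer $b$ such that $f(x)\in S_{b|x|}$ for all nonempty $x$.

**Proof:** Let $p$ be a program for $f$. The seed $\langle p,x\rangle$ has length $|x|+O(1)$ and yields $f(x)$ in $2^{O(|x|)}$ steps. $\square$

**Circuit expressions**

A *circuit expression* is built from single-output boolean circuits with the operators $+$ and $*$. A circuit with $\ell$ inputs denotes the set of words of length $\ell$ that it accepts. Further, $L(E+F)=L(E)\cup L(F)$ and $L(E^*)=L(E)^*$.

We write expressions in postfix form, code them symbol by symbol, and let $|E|\ge2$ be the length of the code. The code of a circuit lists all its gates, inputs included. We fix a circuit $Z$ that accepts nothing.

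**Definition 3** [5] For an integer $c\ge1$, $\mathrm{KCE}_c$ is the set of circuit expressions $E$ with $E\in S_{c\log|E|}$.

Thus $E$ has a seed of length at most $c\log|E|$ that produces it within $|E|^c$ steps. In the notation of [5], $E\in K[c\log n,n^c]$.

Whether $z\in L(E)$ can be decided in time polynomial in $|z|+|E|$ [12]. To do so, compute for each subexpression the pairs $0\le i\le j\le|z|$ such that $z_{i+1}\cdots z_j$ is in its language. For a circuit this is done by evaluation, for a sum by union, and for a star by reflexive transitive closure.

The simulation of machines by circuits ([8]; see also [4, Chapter 6]) is used in the following form. For each $B\in\mathrm P$, given $x$ and $0^\ell$, one can construct in polynomial time a circuit with $\ell$ inputs that accepts $\{y\in\{0,1\}^\ell \mid \langle x,y\rangle\in B\}$.

## 3 Learnability of easy circuit expressions

As in [5], the model is query learning [3] with a length bound [11]. A *learner for* $\mathrm{KCE}_c$ is a deterministic algorithm that receives $0^n$ and $0^m$ and makes membership queries to a target language $A$. It is promised that $L(E)$ agrees with $A$ up to $n$ for some $E\in\mathrm{KCE}_c$ with $|E|\le m$. In time polynomial in $n+m$, it must output an expression whose language agrees with $A$ up to $n$.

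We say that KCE is learnable if every $\mathrm{KCE}_c$ has a learner. The polynomial may depend on $c$.

**Theorem 4** [5] KCE is learnable from membership queries in polynomial time if and only if $Q$ holds.

**Proof:** ($\Leftarrow$) The learner for $\mathrm{KCE}_c$ is the following, where $d$ is a constant to be chosen.

> **input** $0^n,0^m$;
> $k:=c\lceil\log(n+m)\rceil$;
> query every word of $S_{dk}$ of length at most $n$;
> **output** the first $F\in\mathrm{KCE}_c$ with $|F|\le m$ that fits all the answers.

All candidates $F$ lie in $S_k$, and they are recognized while listing $S_k$ by noting seed lengths and running times. So the algorithm takes time $2^{O(k)}$, which is polynomial in $n+m$. It has an output, because the promised expression $E$ fits the answers.

To choose $d$, consider the following NE machine. On input $w=\langle u,v,n,0^k\rangle$, it runs $U$ on $u$ and on $v$ for $2^k$ steps, and rejects unless both runs output expressions. It then guesses a word of length at most $n$, and accepts if the word lies in exactly one of their two languages. By $Q$, a function $f$ computable in time $2^{O(|w|)}$ returns such a word whenever one exists. If $|u|,|v|\le k$ and $n\le2^k$, then $|w|=O(k)$. Proposition 2 therefore gives a constant $d$ such that $f(w)\in S_{dk}$ for all these inputs.

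Now take for $u$ and $v$ seeds witnessing that $E$ and the output $F$ are in $S_k$. If $L(E)$ and $L(F)$ did not agree up to $n$, they would differ on $f(w)$, a word of $S_{dk}$ of length at most $n$. But that word was queried, and both expressions fit the answer. Hence $F$ is correct.

($\Rightarrow$) Let $M$ be an NE machine. We may assume that it has at most two choices per step, and that on nonempty inputs $x$ it halts within $\ell=2^{r|x|}$ steps, for an integer $r\ge1$. The circuit simulation constructs from $x$, in time $2^{O(|x|)}$, a circuit $C_x$ that accepts exactly those sequences of $\ell$ choices that make $M$ accept $x$.

Since $|C_x|\ge\ell\ge2^{|x|}$, Proposition 2 gives a constant $c$ with
$$C_x\in S_{c|x|}\subseteq S_{c\log|C_x|}.$$
So every $C_x$ is in $\mathrm{KCE}_c$. Enlarge $c$ so that $Z\in\mathrm{KCE}_c$ as well.

Given $x$, run the learner for $\mathrm{KCE}_c$ with $n=\ell$ and $m=|C_x|+|Z|$, answering NO to every query. This is its run on the target $L(Z)=\emptyset$, so it takes time $2^{O(|x|)}$. If no query belongs to $L(C_x)$, it is also the run on the target $L(C_x)$. Its output then agrees with both targets up to $\ell$, which forces $L(C_x)=\emptyset$.

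Thus, if $M$ accepts $x$, one of the queries is an accepting sequence of choices. Trying each query on $M$ finds an accepting computation in time $2^{O(|x|)}$, and $Q$ holds. $\square$

The learner constructed here is nonadaptive, and its output belongs to $\mathrm{KCE}_c$ and respects the size bound. The converse allows adaptive queries and any output representation. The theorem therefore holds for adaptive and nonadaptive learning, whether proper or improper.

## 4 One algorithm and one complexity bound

Our learner depends on $Q$ only through the number $d$, and the choice of $d$ did not involve $c$. Combining the two directions gives the following.

**Corollary 5** If KCE is learnable from membership queries in polynomial time, then there is a single $d$ for which the algorithm of Theorem 4 learns $\mathrm{KCE}_c$ for every $c$.

In [5] it is suggested that $Q$ could be split into a sequence of hypotheses, to be compared with the learnability of the individual classes $\mathrm{KCE}_c$. Padding shows that, from a fixed level on, these learnability statements are all equivalent. Recall that $a$ is the exponent in the overhead of $U$.

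**Corollary 6** For each fixed $c\ge a+1$, $\mathrm{KCE}_c$ is learnable from membership queries in polynomial time if and only if $Q$ holds.

**Proof:** By Theorem 4, it remains only to derive $Q$ from a learner for $\mathrm{KCE}_c$. Take $M$ and $C_x$ as above. Choose an integer $e\ge1$ such that $C_x$ is constructed in time $O(t)$, where $t=2^{e|x|}$. Let $Z_x$ be the sum of $t$ copies of $Z$, and let $D_x=C_x+Z_x$.

Both expressions have length at least $t$ and can be computed from $x$ in time $O(t\log t)$. Hence $U$ prints them from seeds of length $|x|+O(1)$ in $O((t\log t)^a)$ steps. For all sufficiently long $x$, these bounds are at most $c\log t$ and $t^c$ respectively, so $Z_x,D_x\in\mathrm{KCE}_c$.

Since $L(Z_x)=\emptyset$ and $L(D_x)=L(C_x)$, the last two paragraphs of the proof of Theorem 4 apply with $m=|D_x|+|Z_x|$. The finitely many remaining inputs are handled by a table. $\square$
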